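# Linear Programs with Coefficients Given by Their Logarithms: Solving a Nearby Instance Exactly in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Plotkin and Tardos observed that the algorithms then known for generalized circulations, including those based on linear programming, stop being polynomial when the gains are given by their logarithms. We treat this *compact representation* for arbitrary linear programs. Suppose that some coefficients are ordinary rationals and the others are given by a sign and a logarithm. We change each coefficient of the second kind by a relative amount of at most $\epsilon$, and solve the resulting program exactly. The number of bit operations is polynomial in the input length and $\log(1/\epsilon)$.

For floating-point data with arbitrary exponents, no change is needed for almost all choices of sufficiently long mantissas. Avoiding the change on every input is polynomially equivalent to finding the sign of a floating-point determinant. We also give a relative-error algorithm for convex circulation problems with free disposal. All the algorithms use the recent polynomial-time method for fixed points of maps that are nonexpansive in the maximum norm.

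*Keywords*: Linear programming, generalized flow, floating-point data, relabeling.

## 1 Introduction

An investor who lends money for $t$ periods at rate $r$ multiplies it by $(1+r)^t$. This gain has a short description, but the number of its digits is exponential in the length of $t$. The same is true of a transmission loss stated in decibels. If such gains appear in a planning problem, an algorithm that begins by writing them out has already taken exponential time.

Goldberg, Plotkin and Tardos [GPT88] raised this issue at the end of their paper on the generalized circulation problem. They called an input that lists the logarithms of the gains *compact*. They noted that neither their algorithms nor the linear programming algorithms were polynomial on such inputs, and they related the question to the search for a strongly polynomial algorithm.

That search has succeeded, first for generalized circulations [Veg17, OV20], then with costs [DKNOV24], and recently for all linear programs [Ope26, SP26]. A bound on arithmetic operations does not by itself settle the compact question. On a compact input the operands have exponentially many digits. Simulating their comparisons is an instance of PosSLP [ABKM09], for which no polynomial algorithm is known. Even accurate evaluation of a general determinant is not known to be polynomial when exponents are written in binary; see Demmel's long exponent model [Dem02]. Compact linear programs also encode mean-payoff games [Sch09, ABGJ14], in a way that survives small relative changes of the coefficients.

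We prove four results, all in the Turing model.

1. Every compact linear program can be solved exactly in polynomial time after each compact coefficient is changed by a relative amount of at most $\epsilon$ (Theorem 6.5). The algorithm chooses the changes, separately for each entry, and its time is polynomial in $\log(1/\epsilon)$. Zeros and ordinary rational coefficients are not changed. No nondegeneracy or conditioning assumption is made.
2. For floating-point data with any signs and exponents, the unchanged program is solved exactly for all but an exponentially small fraction of the mantissas, once their length sufficiently exceeds the number of rows and columns (Theorem 6.6).
3. Solving every floating-point linear program exactly, with no change, is polynomially equivalent to finding the sign of a floating-point determinant (Theorem 5.5). We do not solve either of these two problems.
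4. Convex circulation problems with free disposal, given by a membership oracle, can be solved to relative error $\epsilon$ (Theorem 4.2). If the nonzero quantities range between $2^{-R}$ and $2^R$, the time is polynomial in the dimension, $\log R$ and $\log(1/\epsilon)$. The usual ellipsoid bound is polynomial in $R$.

The first result is a componentwise backward-error guarantee, in the spirit of [OP64]. It covers generalized circulations with costs and arbitrary linear side constraints.

Our method extends the relabeling of [GPT88], in which every node receives its own unit of measurement. Given units for all variables, we solve a problem with short numbers to learn how large each variable can become. The answer is a nonexpansive function of the logarithms of the units, so good units can be found by a fixed point computation.

The fixed point algorithm is not ours. It comes from the work on strongly polynomial linear programming [Ope26, Fea26], and we claim no novelty for the general idea of finding a scaling by such a search. Rescaling by approximate solutions also appears in Chubanov's algorithm [Chu15]. Our contribution is to carry out the search without long arithmetic. For linear programs, we first arrange that the search sees the data only through their minors. We then answer its questions about minors while deciding, a few digits at a time, which nearby instance is being solved. These reductions are deterministic.

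Section 2 gives definitions and the known results that we use. Section 3 introduces balanced labelings, and Section 4 applies them to convex circulations. Section 5 reduces linear programming to the evaluation of minors. Section 6 evaluates the minors and proves the main theorem. Section 7 lists open problems.

## 2 Definitions and Background

Logarithms are to base 2 unless another base is named, and $\|\cdot\|$ is the maximum norm. Powers, products, quotients and inequalities of vectors are taken coordinatewise. Inner products are written $x^Ty$. Error parameters lie in $(0,1)$.

### 2.1 The Compact Representation

A *float* is a number $r2^k$, where the rational $r$ and the integer $k$ are written in binary. Floats can be multiplied, divided and compared in polynomial time. A sum of nonnegative floats can be computed to relative error $\eta$ in time polynomial in their length and $\log(1/\eta)$.

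In the *compact representation*, each input coefficient is of one of two kinds. An *ordinary* coefficient is a rational written in binary. A *compact* coefficient is $\pm\beta^a$, where $a$ is a rational written in binary and $\beta$ is a positive rational or the base of natural logarithms. By approximating $a\log\beta$, we can convert a compact coefficient to a float with relative error $\eta$ in time polynomial in its length and $\log(1/\eta)$.

### 2.2 Linear Programs and Their Minors

We consider the program

$$\max\{c^Tx : Ax\le b,\ x\ge0\},\qquad A\in\mathbf R^{m\times n},\tag{1}$$

with *data matrix*

$$M=\begin{pmatrix}A&b\\c^T&0\end{pmatrix}.$$

To *solve the program exactly* is to report that it is infeasible, report that it is unbounded, or return basic optimal solutions of the program and its dual. A basic solution is specified by the nonsingular subsystem that defines it. Its coordinates may have exponentially many digits, so they are reported as floats with a prescribed relative error. The number of digits requested counts as part of the input length.

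A *minor oracle* receives a square submatrix $B$ of $M$ and an error $\eta$. It returns a float within $\eta|\det B|$ of $\det B$. In particular, it gives the sign of the determinant.

Suppose that a matrix is obtained from $M$ by repeating, negating, deleting or zeroing rows and columns, or by transposing. Each of its minors is zero or, up to a known sign, a minor of $M$. The same oracle therefore serves programs with equations and free variables, and we allow both in the input.

In the *generalized circulation problem with costs*, an arc $e$ carries flow $0\le g_e\le u_e$ and delivers $\gamma_eg_e$ at its head. Flow is conserved except at the source. The objective is the value of the excess at the source minus the arc costs. Assume that there are no loops, and make the excess a separate variable. Then each gain occurs exactly once in the data matrix.

### 2.3 Results Used

A map $f$ is *nonexpansive* if $\|f(x)-f(y)\|\le\|x-y\|$ for all $x,y$.

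**Theorem 2.1** ([Fea26, Theorem 4.1]; in this form, [LXF26, Lemma 4]) *Let $f:[-1,1]^n\to[-1,1]^n$ be nonexpansive, and let an oracle evaluate $f$ at dyadic points to any requested precision. A dyadic point $x$ with $\|f(x)-x\|\le2^{-h}$ can be found in time polynomial in $n$ and $h$. The bound includes the lengths of the queries and answers.*

A *weak membership oracle* for a convex body $L$ receives a rational point $y$ and an error $\eta$. In the form that we need, it asserts either that $y\notin L$ or that $y$ is within distance $\eta$ of $L$.

**Theorem 2.2** ([GLS88, Section 4.3]) *Let $[0,\delta]^n\subseteq L\subseteq[0,1]^n$ be a convex body with a weak membership oracle. A rational point of $L$ that maximizes a given coordinate to within $\eta$ can be found in time polynomial in $n$, $\log(1/\delta)$ and $\log(1/\eta)$.*

The cited algorithm returns a point near $L$. Moving it slightly toward the center of the small cube gives a point of $L$.

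**Theorem 2.3** ([Fra81]) *Given two rational matrices of full row rank with the same number of rows and the same column set, and integer column weights $k$, one can decide in polynomial time whether they have a common basis. If they do, one can find a common basis $Z$ and integer vectors with $k=k'+k''$, such that $Z$ has maximum $k'$-weight among the bases of the first matrix and maximum $k''$-weight among the bases of the second.*

## 3 Labels and Balanced Labelings

A *labeling* is a positive vector $\mu$, whose entry $\mu_v$ is the unit in which variable $v$ is measured. We search over the vectors $q=\log\mu$.

Call $F:\mathbf R^n_{>0}\to\mathbf R^n_{>0}$ a *relabeling map* if it is nondecreasing and $F(t\mu)\ge tF(\mu)$ for $0<t\le1$. The following observation is classical; see [CT80].

**Lemma 3.1** *If $F$ is a relabeling map, then $q\mapsto\log F(2^q)$ is nonexpansive.*

*Proof*: If $\|q-q'\|=r$, then $2^{q'}\ge2^{-r}2^q$. Hence $F(2^{q'})\ge2^{-r}F(2^q)$. The same holds with $q$ and $q'$ exchanged. ∎

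A *drift* is a map $d:\mathbf R^n\to\mathbf R^n$ such that $q\mapsto q+d(q)$ is nonexpansive. A point $q\in[-R,R]^n$ is *balanced* if, for every $v$,

$$q_v\le R-1\ \Rightarrow\ d_v(q)\le\tfrac12,\qquad\qquad q_v\ge1-R\ \Rightarrow\ d_v(q)\ge-\tfrac12 .$$

**Lemma 3.2** *Let $R$ be a positive integer. Given an oracle that evaluates a drift to any requested additive precision, a balanced point can be found in time polynomial in $n$ and $\log R$.*

*Proof*: Let $f(q)$ be $q+d(q)$ with every coordinate clipped to $[-R,R]$. This map is nonexpansive. Apply Theorem 2.1 to $x\mapsto f(Rx)/R$ to obtain $q$ with $\|f(q)-q\|\le1/2$. If $q_v\le R-1$ and $d_v(q)>1/2$, then

$$f_v(q)-q_v\ge\min\{1,d_v(q)\}>1/2,$$

a contradiction. The other implication is symmetric. ∎

## 4 Convex Circulations

We begin with the convex problem, because it shows the use of balanced labelings most simply.

An *exchange system* is a closed convex set $\mathcal T\subseteq\mathbf R^n_+\times\mathbf R^n_+$ that contains $(0,0)$ and allows *free disposal*: if $(x,y)\in\mathcal T$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\mathcal T$. Membership means that the bundle $x$ can be converted into the bundle $y$. When $\mathcal T$ is a cone, this is the production model of von Neumann and Gale [Gal56].

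A *circulation* is a vector $x$ with $(x,x)\in\mathcal T$. It is *$R$-admissible* if every nonzero coordinate lies in $[2^{-R},2^R]$. We wish to maximize a designated coordinate $x_s$.

The system is given by an oracle that receives vectors $x,y$ of floats and an error $\eta$. It asserts either that $(x,y)\notin\mathcal T$ or that $((1+\eta)x,(1-\eta)y)\in\mathcal T$.

For example, $\mathcal T$ may be defined by inequalities $g_i(y)\le h_i(x)$ between continuous, nonnegative, nondecreasing functions, where $g_i$ is convex, $g_i(0)=0$, and $h_i$ is concave. Since $g_i((1-\eta)y)\le(1-\eta)g_i(y)$, the oracle needs only to evaluate both sides to small relative error. Circulations with concave gain functions [Veg14] have this form: the flow leaving a node is at most the sum of the amounts delivered to it.

Fix $\delta=\epsilon^2/(48n)$. For a labeling $\mu$, define

$$L(\mu)=\{y:\ 0\le y\le\mu,\ \ (y+\delta\mu,\ (y-\delta\mu)^+)\in\mathcal T\},$$

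$$F_v(\mu)=\max\{y_v:y\in L(\mu)\},\qquad\phi_v(\mu)=F_v(\mu)/\mu_v .$$

**Lemma 4.1** *The map $F$ is a relabeling map, and $\delta\le\phi_v\le1$. If $\mu$ consists of floats, a rational point $y\in L(\mu)/\mu$ with $y_v\ge\phi_v-\eta$ can be found in polynomial time.*

*Proof*: Convexity and free disposal imply that $L(\mu)$ is convex, contains the box $[0,\delta\mu]$, and grows with $\mu$. Since $(0,0)\in\mathcal T$, we have $tL(\mu)\subseteq L(t\mu)$ for $0<t\le1$. This proves the first sentence.

For the second, we construct a weak membership oracle for $L(\mu)/\mu$. Given $y\in[0,1]^n$, query $(\mu(y+\delta),\mu(y-\delta)^+)$ with error $\eta'$. The first possible answer shows that $y\notin L(\mu)/\mu$. The second, together with free disposal, gives

$$(\mu(y+\delta'),\ \mu(y-\delta')^+)\in\mathcal T,\qquad\delta'=\delta+2\eta'.$$

Multiplying by $\delta/\delta'$ shows that $(\delta/\delta')y\in L(\mu)/\mu$. Now apply Theorem 2.2. ∎

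By Lemma 3.1, $d_v(q)=1+\log\phi_v(2^q)$ is a drift. To evaluate it, approximate $2^q$ by floats and use Lemma 4.1. Lemma 3.1 bounds the error caused by the approximation.

```
Step 1  Find a balanced point q in [-R-1, R+1]^n.
Step 2  If q(v) < -R for some v, fix the input and output of v at zero
        and delete v. If v = s, return 0; otherwise go to Step 1.
Step 3  Maximize each coordinate over L(2^q), and combine the maximizers
        as in the proof of Theorem 4.2.
```

Figure 1: The algorithm for exchange systems.

**Theorem 4.2** *Given an oracle for an exchange system, a positive integer $R$ and an error $\epsilon$, one can compute a vector $x$ of floats such that $((1+\epsilon)x,x)\in\mathcal T$ and $x_s\ge(1-\epsilon)x^*_s$ for every $R$-admissible circulation $x^*$. The time and the number of oracle calls are polynomial in $n$, $\log R$ and $\log(1/\epsilon)$.*

*Proof*: Let $q$ be the point found in Step 1, and put $\mu=2^q$. We claim that $x^*\le\mu$ for every admissible circulation.

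Otherwise, let $t<1$ be the minimum of $\mu_v/x^*_v$ over the support of $x^*$, attained at $v$. The vector $tx^*$ is a circulation below $\mu$, so it belongs to $L(\mu)$. Hence $\phi_v=1$ and $d_v(q)=1$. But $q_v<R$, which contradicts balance.

If $q_v<-R$, the claim shows that every admissible circulation has $x^*_v=0$. Step 2 is therefore valid. It leaves an exchange system, and it is executed at most $n$ times. We continue to write $n$ for the remaining dimension, so that $\delta\le\epsilon^2/(48n)$.

In Step 3, balance gives $\phi_v\ge2^{-3/2}>1/3$ for all $v$. Round $\mu$ up to floats by a factor of at most $4/3$. Then $\phi_v\ge1/4$, and all admissible circulations belong to $L(\mu)$. Find $y^v\in L(\mu)/\mu$ with $y^v_v\ge\phi_v-\delta\ge1/8$, and put

$$y=\Big(1-\frac\epsilon2\Big)y^s+\frac{\epsilon}{2n}\sum_vy^v,\qquad x=\mu(y-\delta).$$

The point $y$ lies in $L(\mu)/\mu$, and each of its coordinates is at least $\epsilon/(16n)$. Thus $\epsilon y\ge3\delta$, and so $(1+\epsilon)(y-\delta)\ge y+\delta$. Free disposal gives $((1+\epsilon)x,x)\in\mathcal T$. Finally,

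$$x_s\ge\mu_s\big((1-\epsilon/2)\phi_s-2\delta\big)\ge(1-\epsilon)F_s(\mu)\ge(1-\epsilon)x^*_s .\qquad∎$$

Theorem 4.2 relaxes all the constraints, and it does not identify an optimal basis. The next two sections remove both limitations for linear programs.

## 5 Linear Programming from Minors

**Theorem 5.1** *Suppose that the entries of $M$ are rationals whose numerators and denominators have absolute value at most $2^\Lambda$. Given only the dimensions, the positive integer $\Lambda$ and a minor oracle, program (1) can be solved exactly in time polynomial in $m$, $n$ and $\log\Lambda$. The number of oracle calls and the number of digits requested in each call obey the same kind of bound.*

### 5.1 The Self-Dual System

We use the Goldman–Tucker system [GT56]. Put $N=m+n+1$ and

$$K=\begin{pmatrix}0&-A&b\\A^T&0&-c\\-b^T&c^T&0\end{pmatrix},\qquad W=\{(z,Kz):z\in\mathbf R^N\}.$$

Write $z=(y,x,\tau)$. For $v\le N$, let $\bar v=v+N$. Since $K$ is skew-symmetric, every $\xi\in W$ satisfies $\sum_v\xi_v\xi_{\bar v}=0$. Also, $W^\perp$ is obtained from $W$ by exchanging the two halves of each vector.

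Call a coordinate *active* if it is positive in some nonnegative vector of $W$. The coordinates $v$ and $\bar v$ cannot both be active, since the sum of two witnesses would violate the identity above. We will determine the active coordinates.

In this section $\delta=(16N)^{-2}$. For a positive $\mu\in\mathbf R^{2N}$, define

$$F_j(\mu)=\max\Big\{\delta\mu_j,\ \max\{\xi_j:\xi\in W,\ -\delta\mu\le\xi\le\mu\}\Big\},\qquad\phi_j=F_j(\mu)/\mu_j .$$

The map $F$ is nondecreasing and homogeneous, so it is a relabeling map. We use it only at labelings $\mu=(2^q,2^{-q})$. For these, $W/\mu$ is the graph of the skew-symmetric matrix $K_q$ with entries $2^{q_u+q_v}K_{uv}$. Set

$$d_v(q)=\tfrac12\log(\phi_v/\phi_{\bar v}).$$

We have $q_v+d_v(q)=\frac12(\log F_v-\log F_{\bar v})$. By Lemma 3.1, $d$ is a drift.

### 5.2 Analysis of a Balanced Point

**Lemma 5.2** *For every $q$ and $v$, $\max\{\phi_v,\phi_{\bar v}\}\ge\sqrt\delta/2$.*

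*Proof*: Put $a=\phi_v\ge\delta$, and suppose that $a<\sqrt\delta/2$. By linear programming duality, there are nonnegative vectors $u,u'$ such that

$$\zeta=e_v-u+u'\in(W/\mu)^\perp,\qquad\sum_ju_j+\delta\sum_ju'_j\le a .$$

Every coordinate of $\zeta$ lies between $-a$ and $1+a/\delta\le2a/\delta$, and $\zeta_v\ge1-a$. Exchange the halves of $\zeta$ and multiply by $\delta/(2a)$. The result belongs to $W/\mu$ and to $[-\delta,1]^{2N}$. Therefore

$$\phi_{\bar v}\ge\frac{\delta(1-a)}{2a}\ge\frac{\sqrt\delta}{2}.\qquad∎$$

**Lemma 5.3** *Let $R=6\Lambda N^3$, and let $q\in[-R,R]^N$ be balanced. If $q_v\ge0$, then $v$ is active. If $q_v\le0$, then $\bar v$ is active.*

*Proof*: If $q_v\ge1-R$, balance gives $\phi_v\ge\phi_{\bar v}/2$. If $q_v\le R-1$, it gives $\phi_{\bar v}\ge\phi_v/2$. By Lemma 5.2, every coordinate $j$ with $\mu_j\ge2^{1-R}$ therefore satisfies

$$\phi_j\ge\frac{\sqrt\delta}{4}=\frac1{64N}>\delta .$$

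For each of the $2N$ coordinates, take a vector that attains the inner maximum in the definition of $F_j$. Let $\xi$ be $128N$ times their sum. Since $2N\delta=1/(128N)$, we obtain

$$\xi_j\ge\mu_j\ \text{ if }\mu_j\ge2^{1-R},\qquad\quad\xi_j\ge-\mu_j\ \text{ otherwise}.$$

Thus all coordinates of $\xi$ are at least $-2^{1-R}$, and $\xi_j\ge1$ whenever $\mu_j\ge1$.

Decompose $\xi$ into at most $2N$ support-minimal vectors of $W$ whose signs agree with those of $\xi$ [Roc69]. The nonzero entries of a support-minimal vector are proportional to $N\times N$ minors of $(K\ \ {-I})$. After clearing denominators, this matrix has integer entries of absolute value at most $2^{\Lambda(N^2+1)}$. The ratio of two nonzero entries of such a vector is therefore at most $\Delta=2^{3\Lambda N^3}$ in absolute value.

A component with a negative entry has norm at most $\Delta2^{1-R}$. All such components together contribute at most $2N\Delta2^{1-R}<1$ to any coordinate. Hence every coordinate with $\mu_j\ge1$ is positive in a nonnegative component. ∎

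### 5.3 Computing the Drift

Let $H$ be skew-symmetric, and let its principal submatrix $H[S]$ be nonsingular. In the equations $w=Hz$ we can exchange the roles of $z_v$ and $w_v$ for all $v\in S$. The resulting matrix $H*S$ is the *principal pivot transform*. It is again skew-symmetric.

Tucker's identity [Tuc60] states that $\det(H*S)[T]=\det H[S\triangle T]/\det H[S]$. Taking $T=\{u,v\}$ and extracting square roots gives

$$(H*S)_{uv}=\pm\frac{\operatorname{Pf}H[S\triangle\{u,v\}]}{\operatorname{Pf}H[S]},\tag{2}$$

where $\operatorname{Pf}$ is the Pfaffian. This is an identity of rational functions, so the sign depends only on $S,u,v$. We can compute it by substituting the matrix with all entries 1 above the diagonal, whose even principal Pfaffians all equal 1.

The principal Pfaffians of $K$ are minors of $M$. Indeed, suppose that an index set consists of rows $I$ of $A$, columns $J$ of $A$, and possibly $\tau$. The blocks $K[I]$ and $K[J]$ are zero. Expansion over perfect matchings shows that the Pfaffian vanishes except in the following cases.

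| Index set | Pfaffian, up to sign |
|---|---|
| without $\tau$, $\lvert I\rvert=\lvert J\rvert$ | determinant of $A_{IJ}$ |
| with $\tau$, $\lvert I\rvert=\lvert J\rvert+1$ | determinant of $A_{IJ}$ with the column $b_I$ appended |
| with $\tau$, $\lvert J\rvert=\lvert I\rvert+1$ | determinant of $A_{IJ}$ with the row $c_J^T$ appended |

The sign is read from any one term of the expansion. Moreover,

$$\operatorname{Pf}K_q[S]=2^{\sum_{v\in S}q_v}\operatorname{Pf}K[S].$$

By (2), two calls to the minor oracle give any entry of $K_q*S$ to any relative precision.

*Remark*: This is the reason for using only labelings of the form $(2^q,2^{-q})$. A general minor of $K$ contains two copies of the data, and the oracle need not determine it.

**Lemma 5.4** *With a minor oracle, $d(q)$ can be evaluated to additive error $\eta$ in time polynomial in $N$, $\log\Lambda$, the length of $q$ and $\log(1/\eta)$.*

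*Proof*: We first find $S$ such that all entries of $K_q*S$ are at most $5^N$ in absolute value. The method is complete pivoting for skew-symmetric matrices [Bun82].

Start with $S=\emptyset$. Let $H=K_q*S$, and estimate all entries with both indices outside $S$ to relative error $1/3$. If all estimates have absolute value below 2, stop; these entries then have absolute value at most 3. Otherwise add to $S$ a pair $\{a,b\}$ with the largest absolute estimate. We have $|H_{ab}|\ge1$, and $|H_{uv}|\le2|H_{ab}|$ for all $u,v$ outside the old set $S$.

For $u,v\notin\{a,b\}$, the new matrix $H'$ satisfies

$$|H'_{ab}|=\frac1{|H_{ab}|},\qquad|H'_{ua}|=\frac{|H_{ub}|}{|H_{ab}|},\qquad|H'_{ub}|=\frac{|H_{ua}|}{|H_{ab}|},$$

$$|H'_{uv}|\le|H_{uv}|+\frac{|H_{ua}H_{bv}|+|H_{ub}H_{av}|}{|H_{ab}|}.$$

By induction, after $t$ pivots the entries with exactly one index in $S$ are bounded by $5^t$, and those with both indices in $S$ by $25^t$. Since $t\le N/2$, the claim follows. The matrices are never updated numerically; every estimate comes afresh from (2).

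Now approximate the final matrix by an ordinary rational matrix, with additive error at most $\eta'$ in each entry. Solve the linear programs that define the $\phi_j$ using this matrix. Their data have polynomial length, so this takes polynomial time [GLS88].

Replacing one matrix by the other changes each dependent coordinate of a feasible point by at most $N\eta'$. Dividing the point by $1+N\eta'/\delta$ restores feasibility. The optimal values therefore differ by at most $2N\eta'/\delta$. Since $\phi_j\ge\delta$, polynomially many digits suffice for their logarithms. ∎

### 5.4 Recovering a Solution

*Proof of Theorem 5.1*: Lemmas 3.2, 5.3 and 5.4 determine all active coordinates within the stated bounds.

By duality, program (1) has an optimal solution exactly when $\tau$ is active. Applying this test with $c=0$ decides feasibility. We can thus distinguish the three outcomes.

Suppose that $\tau$ is active. Some nonnegative vector of $W$ is positive in all active coordinates. Scaled to $\tau=1$, it gives an optimal dual solution whose positive variables and positive slacks are known. Complementary slackness describes the primal optimal face by turning known inequalities into equations.

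Go through the remaining inequalities, and turn each into an equation if the system stays feasible. By Section 2.2, the same oracle supports these tests. The final face has no proper nonempty face. Since it lies in the nonnegative orthant, it is a vertex.

Let $J$ be the set of variables not fixed at zero, and $I$ the set of tight rows. Then $A_{IJ}$ has full column rank. A nonsingular submatrix of order less than the rank can always be enlarged by one row and one column. The oracle therefore finds a nonsingular submatrix of order $|J|$, and Cramer's rule gives the coordinates of the vertex. The dual is treated in the same way. ∎

**Theorem 5.5** *When the data are floats, the following problems are equivalent under polynomial-time Turing reductions: solving a linear program exactly, deciding its feasibility, and finding the sign of a determinant.*

*Proof*: The first problem contains the second. Let $B$ be nonsingular, and let $B'$ be obtained by adding a column $a$, a row $r^T$ and a corner entry $d$. Then

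$$\det B'/\det B=d-r^TB^{-1}a .$$

The sign of this quotient is determined by the feasibility of the systems $\{Bx=a,\ r^Tx\le d\}$ and $\{Bx=a,\ r^Tx\ge d\}$. Start from the empty submatrix and enlarge it while possible. This either proves that the given matrix is singular or expresses its determinant, up to a known permutation sign, as a product of such quotients. Thus feasibility tests give determinant signs.

Conversely, determinant signs give such a chain of submatrices. They also compare each quotient with any float $t$, because

$$\det\begin{pmatrix}B&a&0\\r^T&d&t\\0&1&1\end{pmatrix}=\det B'-t\det B .$$

For float data we can take $\log\Lambda$ polynomial in the input length. The logarithm of the absolute value of a nonzero quotient is then at most exponential in magnitude. Binary search, first on the exponent and then on the mantissa, evaluates the quotient. This implements a minor oracle, and Theorem 5.1 applies. ∎

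*Remark*: A deterministic polynomial algorithm for these problems would derandomize identity testing for symbolic determinants (see [KI04]). Let an $n\times n$ matrix have integers and variables $x_i$ as entries. Choose $H$ so that all coefficients of its determinant have absolute value less than $2^{H-1}$. The substitution $x_i=2^{H(n+1)^i}$ uses floats of polynomial length, and it preserves whether the determinant is zero.

## 6 Evaluating Minors

Let $E\ge1$ be the number of compact entries; if there are none, ordinary linear programming applies. Write these entries as $\pm\theta_e2^{k_e}$, with fixed signs, fixed integer exponents and variable mantissas $\theta_e\in[1,4]$. Every minor is then a *multiaffine* polynomial in $\theta$: it has degree at most one in each variable.

### 6.1 Relabeling a Determinant

The next lemma removes the large exponents from a minor. It follows Murota's treatment of matrices that mix exact numbers with independent parameters [Mur00].

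**Lemma 6.1** *Let $B(\theta)$ be a square submatrix of $M$. In polynomial time we can either conclude that $\det B(\theta)$ is identically zero, or write*

$$\det B(\theta)=t\,p(\theta),\qquad p(\theta)=\det\Big(C_0+\sum_e\theta_eu_ev_e^T\Big).\tag{3}$$

*Here $t$ is a nonzero float, and a known monomial of $p$ has coefficient 1. The entries of $C_0,u_e,v_e$ have absolute value at most $2^{\mathrm{poly}(\ell)}$, where $\ell$ is the input length. They can be approximated to additive error $\eta$ in time polynomial in $\ell$ and $\log(1/\eta)$.*

*Proof*: Form matrices $U,V$ with one column for each column of $B$ and one for each compact entry of $B$.

- For column $j$, let $U_j$ be that column with its compact entries replaced by zeros. Let $V_j$ be the $j$th unit vector, and put $k_j=0$ and $\theta_j=1$.
- For a compact entry $e$ in position $(i,j)$, let $U_e$ be the $i$th unit vector multiplied by the sign of the entry. Let $V_e$ be the $j$th unit vector.

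Then $B=\sum_g\theta_g2^{k_g}U_gV_g^T$. By the Cauchy–Binet formula, the nonzero terms of $\det B$ correspond to the common bases of $U$ and $V$. A basis of $V$ contains one element for each column of $B$, so it is determined by the compact entries that it contains. Distinct common bases therefore give distinct monomials. The determinant is identically zero exactly when there is no common basis of order equal to that of $B$.

Otherwise take $Z,k',k''$ from Theorem 2.3. For $z\in Z$, put

$$\tilde U_{zg}=2^{k'_g-k'_z}(U_Z^{-1}U)_{zg},\qquad\tilde V_{zg}=2^{k''_g-k''_z}(V_Z^{-1}V)_{zg}.$$

If $(U_Z^{-1}U)_{zg}\ne0$, then $Z-z+g$ is a basis of $U$. Maximality gives $k'_g\le k'_z$. Thus each entry of $\tilde U$ is an ordinary rational of polynomial length multiplied by a nonpositive power of 2. The same holds for $\tilde V$.

Set

$$t=\det U_Z\,\det V_Z\,2^{\sum_{z\in Z}k_z},\qquad p(\theta)=\det\sum_g\theta_g\tilde U_g\tilde V_g^T .$$

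This gives (3), with $u_e=v_e=0$ for compact entries outside $B$. Since $\tilde U_Z$ and $\tilde V_Z$ are identity matrices, the monomial belonging to $Z$ has coefficient 1. ∎

For an axis-parallel cube $\Theta$, write $\|p\|_\Theta=\max_{\theta\in\Theta}|p(\theta)|$.

**Lemma 6.2** *Let $p$ be multiaffine, and let $\Theta\subseteq[1,4]^E$ be a cube of side $\sigma$. Every coefficient of $p$ has absolute value at most $(8/\sigma)^E\|p\|_\Theta$. For $\theta,\theta'\in\Theta$,*

$$|p(\theta)-p(\theta')|\le2E\,\|p\|_\Theta\,\|\theta-\theta'\|/\sigma .$$

*Proof*: Consider an affine function bounded by 1 in absolute value on a subinterval of $[1,4]$ of length $\sigma$. Its slope is at most $2/\sigma$ and its constant term at most $8/\sigma$ in absolute value. Apply these bounds one variable at a time. ∎

### 6.2 Augmenting along Heavy Cycles

We want a subcube on which a given minor is nearly constant. By Lemma 6.2, it suffices to find a point where $|p|$ is not too far below its maximum. The approximation factor must be independent of the side of the cube. Otherwise the number of digits could be multiplied at every query.

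We use local search along short cycles. The argument adapts the minimal violating cycles of Brown, Laddha, Pittu, Singh and Tetali [BLPST22]. Deterministic local search over matrix entries goes back to Geelen [Gee99]. Put

$$D=16E,\qquad\Gamma=2^E\,E!\,D^{E^2}.$$

**Lemma 6.3** *Let $p$ have the form (3) with ordinary rational $C_0,u_e,v_e$, and suppose that a monomial with nonzero coefficient is known. Given a rational cube $\Theta$, we can find in polynomial time a point $\theta\in\Theta$ with $|p(\theta)|\ge\|p\|_\Theta/\Gamma$.*

*Proof*: We first find a point of $\Theta$ where $p\ne0$. Set the variables of the known monomial to a common value $\lambda$, and the others to zero. This gives a nonzero polynomial of degree at most $E$, so one of $\lambda=0,\dots,E$ gives a point where $p\ne0$. On a line through that point and the center of $\Theta$, the polynomial has at most $E$ zeros. Try $E+1$ rational points of the line inside $\Theta$.

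Let $\sigma$ be the side of $\Theta$. At the current point $\theta$, put

$$C=C_0+\sum_e\theta_eu_ev_e^T,\qquad G_{ef}=\sigma\,v_e^TC^{-1}u_f .$$

The matrix determinant lemma gives

$$p(\theta+\sigma\rho)=p(\theta)\det(I+\operatorname{diag}(\rho)G).\tag{4}$$

Regard $|G_{ef}|$ as the gain of an arc $(e,f)$, with loops allowed. A closed walk of length $r\le E$ is *heavy* if the product of its gains exceeds $D^{r^2}$. Dynamic programming finds a shortest heavy walk, if there is one.

Suppose that there is none. Every term of a principal minor of $G$ is a product over disjoint cycles, so its absolute value is at most $D^{E^2}$. Expanding (4) in principal minors gives $\|p\|_\Theta\le\Gamma|p(\theta)|$, and we stop.

Otherwise, let $r$ be the length of a shortest heavy walk. This walk is a simple cycle, since it cannot be split into two shorter closed walks that are both not heavy. Let $Y$ be its vertex set, and let $g>D^r$ be the geometric mean of its gains.

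For the analysis, relabel $G[Y]$ by a diagonal similarity so that every arc of the cycle has gain $g$. Any other arc within $Y$, followed by a path of the cycle, forms a cycle of some length $r'<r$. Its gain is therefore at most

$$D^{r'^2}/g^{r'-1}=g\,(D^{r'}/g)^{r'}\le g/D .$$

Move each $\theta_e$ with $e\in Y$ to the farther endpoint of its interval. Then $1/2\le|\rho_e|\le1$ on $Y$, and $\rho_e=0$ elsewhere. The determinant in (4) reduces to the block indexed by $Y$, and the similarity does not change it.

In each row of this block, the cycle arc contributes at least $g/2$ in absolute value. The identity and all other arcs together contribute at most $1+Eg/D\le g/8$. After a permutation of columns, the block is diagonally dominant with margin at least $g/4$ in every row. Its determinant has absolute value at least $(g/4)^r\ge4$.

Thus every augmentation multiplies $|p|$ by at least 4. Each coordinate remains either its initial value or an endpoint, so all values of $p$ that occur have polynomial length. The number of augmentations is polynomial. ∎

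### 6.3 Choosing the Instance

**Lemma 6.4** *Let $\Theta\subseteq[1,4]^E$ be a cube with dyadic corners whose side $\sigma$ is a power of 2. Given a square submatrix $B$ and an error $\eta$, we can find in polynomial time a subcube $\Theta'$ of the same kind and a float $a$ such that*

$$|a-\det B(\theta)|\le\eta|\det B(\theta)|\qquad\text{for all }\theta\in\Theta'.$$

*The side of $\Theta'$ is at least $\sigma\eta/(128E\Gamma)$.*

*Proof*: Apply Lemma 6.1. If the determinant vanishes identically, return $a=0$ and $\Theta'=\Theta$. Otherwise Lemma 6.2 gives $\|p\|_\Theta\ge(\sigma/8)^E$.

Round $C_0,u_e,v_e$ to obtain a polynomial $\hat p$ of the same form, with ordinary rational data, such that

$$\|\hat p-p\|_\Theta\le\frac{\eta(\sigma/8)^E}{32\Gamma}.$$

Polynomially many digits suffice. By Lemma 6.2, the known monomial still has a nonzero coefficient. Lemma 6.3 finds $\theta^0\in\Theta$ with

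$$|\hat p(\theta^0)|\ge\|\hat p\|_\Theta/\Gamma\ge\|p\|_\Theta/(2\Gamma).$$

Let $\sigma'$ be the largest power of 2 not exceeding $\sigma\eta/(64E\Gamma)$. In the subdivision of $\Theta$ into cubes of side $\sigma'$, choose a cube $\Theta'$ that contains $\theta^0$. For $\theta\in\Theta'$, Lemma 6.2 gives

$$|p(\theta)-\hat p(\theta^0)|\le\frac{\eta\|p\|_\Theta}{16\Gamma}\le\frac\eta8|\hat p(\theta^0)|.$$

Hence $a=t\,\hat p(\theta^0)$ has the required accuracy. ∎

```
Step 1  Choose exponents and a cube of mantissas, all of whose points
        represent the compact entries to relative error ε.
Step 2  Run the algorithm of Theorem 5.1. Answer each query by Lemma 6.4,
        and replace the current cube by the subcube that the lemma returns.
Step 3  Output a corner of the final cube and the answer of the algorithm.
```

Figure 2: The algorithm for compact linear programs.

**Theorem 6.5** *Given a linear program in the compact representation and an error $\epsilon$, one can replace each compact entry by a float within relative error $\epsilon$, leave the ordinary entries unchanged, and solve the resulting program exactly. The new entries and the solution are computed in time polynomial in the input length and $\log(1/\epsilon)$.*

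*Proof*: Let $\ell$ be the input length plus $\lceil\log(1/\epsilon)\rceil$. By Section 2.1, Step 1 can produce a cube in $[1,4]^E$ whose corners have $O(\ell)$ bits and whose side is a power of 2. The exponents satisfy $|k_e|\le2^{O(\ell)}$. Run Step 2 with $\Lambda=2^{\kappa\ell}$, where the constant $\kappa$ is fixed below.

Theorem 5.1 bounds the number of queries, and $\log(1/\eta)$ for each query, by a fixed polynomial in $\kappa\ell$. A query adds at most $\log(128E\Gamma/\eta)$ to $\log(1/\sigma)$. Within this number of queries, the corners of all the cubes therefore have length bounded by a fixed polynomial in $\kappa\ell$.

Choose $\kappa$ so large that the instance at every such corner has numerators and denominators bounded by $2^\Lambda$. This is possible because $\Lambda$ is exponential in $\kappa\ell$.

The cubes are nested. At every moment, all answers given so far are valid for the instance at any corner of the current cube. The computation so far is thus a legal run of the algorithm of Theorem 5.1 on that instance. It must stop within the stated bound, and its output is correct for the corner returned in Step 3. Each query takes polynomial time by Lemma 6.4. ∎

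For a generalized circulation problem with costs, only the gains need be declared compact. The theorem then gives an exactly optimal circulation for gains within relative error $\epsilon$ of the given ones. Capacities, costs, conservation equations and any additional constraints with ordinary coefficients are kept exactly.

### 6.4 Instances That Need No Change

**Theorem 6.6** *Fix the ordinary entries of an $m\times n$ program, and the signs and integer exponents of its other $E$ entries. Let the mantissas range over $\{1+i2^{-h}:0\le i<2^h\}$. There is an algorithm, polynomial in the input length and $h$, that either solves the given program exactly or reports failure. It fails on a fraction of at most $E\,2^{m+n+2-h}$ of the mantissa vectors.*

*Proof*: Consider a polynomial $p$ from Lemma 6.1, and substitute independent uniform mantissas one at a time. Suppose that the current polynomial has a coefficient of absolute value at least $a$. After substituting for $\theta_e$, one coefficient has the form $a_0+a_1\theta_e$ with $\max\{|a_0|,|a_1|\}\ge a$.

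If $|a_1|\le a/4$, its absolute value is at least $a/2$. Otherwise its values at distinct mantissas differ by at least $a2^{-h-2}$. In either case, at most one mantissa makes it smaller than $a2^{-h-3}$ in absolute value. Hence

$$|p(\theta)|\ge\lambda:=2^{-(h+3)E},$$

except with probability at most $E2^{-h}$. The matrix $M$ has at most $2^{m+n+2}$ square submatrices, so a union bound gives the stated fraction.

To answer a query, use Lemma 6.1 and evaluate $p(\theta)$ to additive error $\eta\lambda/4$. Report failure if the estimate has absolute value less than $\lambda/2$. Otherwise $|p(\theta)|\ge\lambda/4$, and the estimate has relative error at most $\eta$. Theorem 5.1 completes the proof. ∎

## 7 Conclusions

Up to an exponentially small relative change in the compact entries, linear programming is polynomial in the representation proposed in [GPT88]. For floating-point data, the remaining obstacle to an algorithm with no change is exactly the sign of a determinant. Whether that sign can be found in randomized polynomial time is the main question that we leave open.

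Theorem 6.5 changes the entries independently. If one gain occurs in many entries, as in a multicommodity problem, it would be preferable to change all its copies together. Lemma 6.1 does not cover this case, because different common bases can then contribute to the same monomial.

Theorem 4.2 uses free disposal to obtain a well-rounded convex body at every labeling. We do not know whether a comparable bound holds for convex sets given by an arbitrary separation oracle. Finally, our algorithms inherit the running time of Theorem 2.1, and we have made no attempt to make them practical.
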